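# A rearrangement inequality for epidemic containment over activity-driven networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the activity-driven adaptive SIS model of Ogura, Preciado, and Masuda, an infected node can distance in two ways: by activating less often and by refusing contacts. We ask whether the same nodes should do both. Their $2\times2$ formula favors giving the two measures to different nodes. We prove the opposite for the exact Markov chain, provided that the infection rate $\beta$, the recovery rate $\delta$, and the number $m$ of links per activation satisfy $(2m+2\sqrt m+1)\beta/(1-\beta)\le\log(1/\delta)$. For any network size and any activity rates, consider all ways of permuting the two distancing parameters among nodes of equal activity. Ordering them alike minimizes the exact decay rate and stochastically minimizes the extinction time from the fully infected state. Ordering them oppositely maximizes both. For a common activity rate, small $\delta$, $\beta m$, and $m/n$, and a bounded reproduction number, we show that a wrong pairing can square the lifetime of the epidemic and can do no worse, to leading exponential order. As a by-product, the extinction time of the continuous-time mass-action SIS model, started from full infection, decreases stochastically under majorization of the infectivities for every population size.

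## 1. Introduction

Containment strategies for epidemics on networks are usually designed with a linear surrogate, because the exact process on $n$ nodes has $2^n$ states. A surrogate yields numerical allocations, and it also suggests qualitative rules about who should take which precautions. Such a rule can be wrong even when the surrogate locates the epidemic threshold correctly.

Activity-driven networks [13] give a simple model of time-varying contacts, in which nodes activate at random and link to randomly chosen partners. Ogura, Preciado, and Masuda [12] added two distancing mechanisms to the susceptible-infected-susceptible (SIS) model on these networks. An infected node $i$ multiplies its activation probability by an adaptation factor $\chi_i$, and it accepts each incoming link with probability $\pi_i$. They derived a surrogate $\alpha_{\rm u}$ for the decay rate $\alpha$ from a $2\times2$ matrix. They showed that $\alpha_{\rm u}$ increases with a weighted correlation of $\chi$ and $\pi$ [12, Corollary 3.4], and concluded that this correlation should be kept small.

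Hota and Gupta [5] later observed that the derivation of $\alpha_{\rm u}$ uses the acceptance rate of the wrong endpoint of a link, and they gave a corrected bound. This does not decide how the two measures should be paired. With a common activity rate $a$, the corrected bound equals
$$1-\delta+\frac{\beta ma}{n}\sum_i(\chi_i+\pi_i)+O(m^2/n),$$
whose leading term does not see the pairing.

In this paper, we study the pairing question for the exact chain. Under one inequality between $\beta$, $\delta$, and $m$ (Assumption 2.3), we prove that among equally active nodes the same nodes should take both precautions. Among rearrangements within activity classes, those that minimize $\alpha_{\rm u}$ are exactly those that *maximize* $\alpha$. The result holds for all $n$, below and above the epidemic threshold. For a common activity rate and small per-step rates, we also find the largest possible loss. A wrong pairing can double the exponent of the lifetime, and the factor two is sharp.

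The closest earlier work is that of Clancy [2], who considered the continuous-time mass-action SIS model with heterogeneous infectivity. He found the large-population exponent of the persistence time and showed that it decreases under majorization; see also [6]. A limiting case of our theorem strengthens this ordering to a stochastic ordering for every population size (Corollary 3.3). For epidemics without reinfection, exact comparisons of this kind go back to Kuulasmaa [7] and Ball [1]; see also [11]. Those arguments use the fact that each node is infectious only once, whereas an SIS node reuses its parameters at every reinfection. Mean-field effects of a different correlation, between the activities of a node when healthy and when infected, are studied in [9].

Our proof has two parts. The first shows that the synchronous update of [12] has a hidden factorization into a growth step and a recovery step, with a dual of the type introduced by Harris [4]. The second uses this structure to compare the periods during which exactly one of two given nodes is infected.

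Section 2 states the problem, and Section 3 proves the comparison theorem. Section 4 treats optimal allocations and the price of a wrong pairing. Section 5 shows that some restriction on the parameters is necessary for the comparison theorem. Two technical proofs are deferred to the appendices.

## 2. Problem setting

We first recall the model and then describe the allocations to be compared.

### 2.1. Activity-driven A-SIS model

Let $V=\{1,\dots,n\}$, $1\le m\le n-1$, and $\bar m=m/(n-1)$. Let $a_i,\chi_i,\pi_i\in(0,1]$ and $\beta,\delta\in(0,1)$.

**Definition 2.1** ([12]). Given the set $X_t$ of infected nodes, the set $X_{t+1}$ is generated as follows, all random choices being independent.

1. Node $i$ activates with probability $a_i$ if it is susceptible and $\chi_ia_i$ if it is infected.
2. Each active node proposes edges to a uniformly chosen set of $m$ other nodes. A susceptible node accepts every proposal. An infected node $j$ accepts each proposal with probability $\pi_j$. Parallel edges are merged.
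3. Each edge between an infected and a susceptible node transmits with probability $\beta$, and each node of $X_t$ recovers with probability $\delta$. The set $X_{t+1}$ consists of the newly infected nodes and the nodes of $X_t$ that did not recover.

Let $Q$ be the transition matrix and $T=\min\{t:X_t=\emptyset\}$ the extinction time. The restriction of $Q$ to nonempty sets is irreducible and aperiodic. Its Perron root $\alpha$ is the *decay rate*, and
$$\Pr\nolimits_A(T>t)\asymp\alpha^t\qquad(A\ne\emptyset), \tag{2.1}$$
where $A$ is the initial set. We call $\tau=1/(1-\alpha)$ the *lifetime*. It is the mean extinction time from the quasi-stationary distribution.

The surrogate of [12] is $\alpha_{\rm u}=1-\delta+n\beta x$, where $x$ is the larger root of
$$(1-x)\langle\phi\psi\rangle=(x-\langle\phi\rangle)(x-\langle\psi\rangle).$$
Here $\phi_i=\bar m\chi_ia_i$, $\psi_i=\bar m\pi_ia_i$, and $\langle\cdot\rangle$ is the average over nodes.

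### 2.2. Rearrangements

**Definition 2.2.** A *rearrangement* of $(\chi,\pi)$ permutes the adaptation factors among nodes of equal activity and, separately, permutes the acceptance rates among nodes of equal activity. An allocation is *aligned* if $(\chi_i-\chi_j)(\pi_i-\pi_j)\ge0$ whenever $a_i=a_j$. It is *opposed* if the reverse inequality holds whenever $a_i=a_j$.

Rearrangements preserve $\langle\phi\rangle$ and $\langle\psi\rangle$, so they isolate the correlation considered in [12, Corollary 3.4]. Our problem is to find the best and the worst rearrangement for the exact chain. We work under the following condition.

**Assumption 2.3.** With $\kappa=\beta/(1-\beta)$, we have $(2m+2\sqrt m+1)\,\kappa\le\log(1/\delta)$.

The condition involves neither $n$ nor the nodal parameters. For example, it allows $\beta\le0.22$ when $m=2$ and $\delta=0.1$. It holds for any $\beta$ and $m$ once $\delta$ is small enough. It excludes the combination of strong transmission and fast recovery.

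## 3. Comparison of decay rates

In this section, we show that concentrating distancing on one of two equally active nodes speeds up extinction.

### 3.1. Main results

Define the *distancing vector* of node $i$ by
$$z_i=(s_i,r_i)=(1-\chi_ia_i,\ 1-\pi_i).$$
Its entries are the probabilities that the node, when infected, stays inactive and refuses a proposal. Products of vectors are taken entrywise.

**Theorem 3.1.** *Suppose that Assumption 2.3 holds and $a_1=a_2$. Let $z,u,v\in[0,1]^2$. Consider two allocations that agree outside $\{1,2\}$ and satisfy*
$$(z_1,z_2)=(zuv,\ z),\qquad(z_1',z_2')=(zu,\ zv).$$
*Then, for every $t\ge0$ and every set $A$ containing both or neither of the nodes $1$ and $2$,*
$$\Pr\nolimits_A(T>t)\le\Pr\nolimits'_A(T>t). \tag{3.1}$$
*In particular, $\alpha\le\alpha'$. If both entries of $z$ are positive and $u,v\ne(1,1)$, then $\alpha<\alpha'$.*

The theorem answers the pairing question as follows.

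**Corollary 3.2.** *Suppose that Assumption 2.3 holds. Among the rearrangements of a given allocation:*

1. *the aligned ones minimize, and the opposed ones maximize, $\Pr_V(T>t)$ for every $t$;*
2. *the minimizers of $\alpha$ are exactly the aligned ones, and the maximizers are exactly the opposed ones;*
3. *the minimizers of $\alpha_{\rm u}$ are exactly the maximizers of $\alpha$.*

*Proof.* Suppose that $a_1=a_2=a$, $\chi_1>\chi_2$, and $\pi_1<\pi_2$. This is the primed allocation of Theorem 3.1 for
$$z=(1-a\chi_2,\ 1-\pi_1),\qquad u=\Big(\frac{1-a\chi_1}{1-a\chi_2},\,1\Big),\qquad v=\Big(1,\,\frac{1-\pi_2}{1-\pi_1}\Big).$$
The unprimed allocation is obtained by exchanging $\pi_1$ and $\pi_2$. The exchange therefore does not increase $\Pr_V(T>t)$, and it strictly decreases $\alpha$. It strictly increases $\langle\phi\psi\rangle$, and hence $\alpha_{\rm u}$ by [12, Corollary 3.4].

Finitely many such exchanges lead from any rearrangement to an aligned one, and finitely many reverse exchanges lead to an opposed one. All aligned rearrangements coincide up to relabeling equally active nodes, and so do all opposed ones. ∎

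For a second consequence, let $\lambda\in(0,\infty)^n$ and $\lambda(A)=\sum_{j\in A}\lambda_j$. The *mass-action SIS model* with infectivities $\lambda$ is the continuous-time chain with generator
$$\mathcal Lf(A)=\frac{\lambda(A)}n\sum_{i\notin A}\big[f(A\cup\{i\})-f(A)\big]+\sum_{j\in A}\big[f(A\setminus\{j\})-f(A)\big]. \tag{3.2}$$

**Corollary 3.3.** *In the model (3.2), $\Pr_V(T>t)$ is Schur-concave in $\lambda$ for all $n$ and $t$. Consequently, so is the mean extinction time from quasi-stationarity.*

*Proof.* Take $m=1$, $a_j=1$, $\beta=1/2$, $\pi_j=\delta^2$, and $s_j=\exp(-2\delta\lambda_j(n-1)/n)$. For small $\delta$, Assumption 2.3 holds and $Q=I+\delta\mathcal L+O(\delta^2)$. Replacing two infectivities $(\ell+x,\ell+x')$ by $(\ell+x+x',\ell)$, with $x,x'\ge0$, is a move of the kind in Theorem 3.1. These moves and permutations generate the majorization order [10, Lemma 2.B.1]. Apply (3.1) at time $\lfloor t/\delta\rfloor$ and let $\delta\to0$. The last claim follows by letting $t\to\infty$. ∎

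### 3.2. Separating infection from recovery

For $B\subseteq V$, let $y_B(A)=\mathbf 1\{A\cap B=\emptyset\}$, and write $y_i=y_{\{i\}}$. These functions form a basis of the functions on subsets of $V$. A function is *completely monotone* (CM) if its coefficients in this basis are nonnegative. Sums and products of CM functions are CM. For $p_j\in[0,1]$, the function
$$A\mapsto\prod_{j\in A}p_j=\prod_j\big(p_j+(1-p_j)y_j(A)\big) \tag{3.3}$$
is CM. Let $R$ be the stochastic matrix that deletes each element of a set independently with probability $\delta$. Since $Ry_B=\prod_{i\in B}(\delta+(1-\delta)y_i)$, the matrix $R$ is invertible and preserves CM functions.

We construct one step of the model from the following independent variables:

- a uniform $m$-subset $P_j$ of $V\setminus\{j\}$, used when $j$ is infected;
- a set $L_i$, used when $i$ is susceptible, which is a uniform $m$-subset of $V\setminus\{i\}$ with probability $a_i$ and is empty otherwise;
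- transmission coins $c_{ji}\sim\mathrm{Bernoulli}(\beta)$;
- the *switches* of node $j$, namely $\sigma_j\sim\mathrm{Bernoulli}(s_j)$ (stay inactive) and $\sigma_{ji}\sim\mathrm{Bernoulli}(r_j)$ (refuse $i$).

When the infected set is $A$, the indicator that $i\notin A$ escapes infection is
$$e_i=\prod_{j\in A:\ c_{ji}=1}\sigma_j^{\mathbf 1\{i\in P_j\}}\,\sigma_{ji}^{\mathbf 1\{j\in L_i\}}, \tag{3.4}$$
with $0^0=1$. Hence
$$Qy_B(A)=\delta^{|A\cap B|}\,E\prod_{i\in B\setminus A}e_i. \tag{3.5}$$

A node that recovers cannot be reinfected in the same step, so the obvious coupling of different initial sets is not monotone. The next proposition removes this obstacle. For $k=(k',k'')\in\mathbb Z_{\ge0}^2$, write $(s,r)^k=s^{k'}r^{k''}$.

**Proposition 3.4.** *Under Assumption 2.3, $M=QR^{-1}$ is a stochastic matrix, and $M(A,A')=0$ unless $A'\supseteq A$. Moreover, for each $W\subseteq V$ there are random exponents $k_j\in\mathbb Z_{\ge0}^2$, $j\notin W$, such that*
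$$My_W(A)=y_W(A)\,E\prod_{j\in A\setminus W}z_j^{k_j}. \tag{3.6}$$
*Their joint law depends neither on $A$ nor on the distancing vectors. In particular, $M$ preserves CM functions.*

The proof uses the following lemma, which is proved in Appendix A.

**Lemma 3.5.** *Let $J$ and $W$ be finite sets. Independently for each $j\in J$, choose a uniform $m_j$-subset of a set $U_j$ of size $N_j$, and draw an arrow from $j$ to each chosen element independently with probability $\beta$. Suppose that, for every $i\in W$,*
$$\sum_{j:\ i\in U_j}\frac{m_j}{N_j}\le m,\qquad0\le\delta_i\le e^{-\kappa(1+\sqrt m)^2}.$$
*Then, for every $Z\subseteq W$ and every event $\mathcal E$ determined by the arrows with heads outside $Z$,*
$$E\Big[\mathbf 1_{\mathcal E}\prod_{i\in Z}\big(\mathbf 1\{\text{no arrow enters }i\}-\delta_i\big)\Big]\ge0.$$

*Proof of Proposition 3.4.* Fix $W$ and put $J=V\setminus W$. For $i\in W$, let $D_i$ be the set of labels of the switches that occur with exponent one in (3.4) when $A=J$. The sets $D_i$ are independent of the values of the switches. We claim that
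$$E\Big[\mathbf 1_{\mathcal E}\prod_{i\in Z}\big(\mathbf 1\{D_i=\emptyset\}-\delta\big)\Big]\ge0 \tag{3.7}$$
whenever $Z\subseteq W$ and $\mathcal E$ is determined by $(D_i)_{i\in W\setminus Z}$.

Condition on the sets $L_i$ for $i\in W$, and on the indicators $\mathbf 1\{i\in P_j\}$ for $i\in W$ and $j\in L_i\cap J$. For $j\in J$, let $n_j$ be the number of $i\in W$ with $j\in L_i$, and let $U_j$ be $V\setminus\{j\}$ with these $n_j$ nodes removed. The sets $P_j\cap U_j$ are conditionally independent uniform subsets of $U_j$, of some sizes $m_j\le m$. If $N_j=n-1-n_j$ is positive, then
$$\frac{m_j}{N_j}\le\min\Big\{1,\frac m{n-1-n_j}\Big\}\le\frac{m+n_j}{n-1}.$$
For $i\in W$, the numbers $n_j$ with $j\notin L_i$ add up to at most $m(|W|-1)$. Therefore
$$\sum_{j\in J:\ i\in U_j}\frac{m_j}{N_j}\le\frac{m|J|+m(|W|-1)}{n-1}=m.$$

Draw an arrow from $j\in J$ to $i$ if $i\in P_j\cap U_j$ and $c_{ji}=1$. Then $D_i=\emptyset$ exactly when no arrow enters $i$ and $c_{ji}=0$ for all $j\in L_i\cap J$. The latter coins are independent of the arrows. Averaging over them for $i\in Z$ turns the $i$th factor of (3.7) into
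$$q_i\big(\mathbf 1\{\text{no arrow enters }i\}-\delta/q_i\big),\qquad q_i\ge(1-\beta)^m\ge e^{-\kappa m}.$$
Conditioning on them for $i\in W\setminus Z$ makes $\mathcal E$ a function of the arrows with heads outside $Z$. Assumption 2.3 gives $\delta/q_i\le e^{-\kappa(1+\sqrt m)^2}$, so Lemma 3.5 proves (3.7).

Now define, for $A'\supseteq A$,
$$M(A,A')=E\Big[\prod_{i\in A'\setminus A}\frac{1-e_i}{1-\delta}\prod_{i\notin A'}\frac{e_i-\delta}{1-\delta}\Big], \tag{3.8}$$
and let the other entries be zero. The two fractions add up to one. Hence the rows of $M$ sum to one, and
$$My_W(A)=E\prod_{i\in W}\frac{e_i-\delta}{1-\delta}\qquad\text{if }A\cap W=\emptyset, \tag{3.9}$$
while $My_W(A)=0$ otherwise. Comparison with (3.5) gives $MRy_B=Qy_B$ for every $B$, so $M=QR^{-1}$.

For $A\subseteq J$ and $i\in W$, we have
$$e_i-\delta=e_i\mathbf 1\{D_i\ne\emptyset\}+\big(\mathbf 1\{D_i=\emptyset\}-\delta\big).$$
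Insert this in (3.8), taking $W=V\setminus A$, expand, and condition on the switches. Every term is nonnegative by (3.7), so $M$ is stochastic.

Insert the same identity in (3.9). Let $Z$ be the set of indices at which the second summand is chosen, and sum over the nonempty values of $D_i$ for $i\in W\setminus Z$. Each term is a nonnegative weight, given by (3.7) and independent of $A$ and of the distancing vectors, times the probability that all the listed switches belonging to nodes of $A$ equal one. This probability has the form $\prod_{j\in A}z_j^{k_j}$. Taking $A=\emptyset$ shows that the weights sum to one. This proves (3.6), and the last assertion follows from (3.3). ∎

### 3.3. Proof of Theorem 3.1

We first compare a single step in which both nodes are infected.

**Lemma 3.6.** *Let $A\supseteq\{1,2\}$ and $B\cap A=\emptyset$, and put $\Phi(z_1,z_2)=E\prod_{i\in B}e_i$. Then $\Phi(zu,zv)\le\Phi(zuv,z)$ for all $z,u,v\in[0,1]^2$.*

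*Proof.* Split according to whether neither node, only node 1, only node 2, or both are active:
$$\Phi=s_1s_2\Phi_0+(1-s_1)s_2\Phi_1+s_1(1-s_2)\Phi_2+(1-s_1)(1-s_2)\Phi_*. \tag{3.10}$$
Given $(\sigma_j,P_j)_{j\in A}$, the nodes of $B$ escape independently. The escape probability of $i$ is a polynomial in $(r_1,r_2)$ with nonnegative coefficients. It is symmetric if neither of the two nodes proposes to $i$. It does not involve $r_1$ if node 1 proposes to $i$. Thus $\Phi_0$ and $\Phi_*$ are symmetric polynomials with nonnegative coefficients, and
$$\Phi_1=\sum_l\Psi_l\,r_2^l,\qquad\Phi_2=\sum_l\Psi_l\,r_1^l$$
for polynomials $\Psi_l$ of the same kind.

Write $z=(s,r)$, $u=(u_s,u_r)$, and $v=(v_s,v_r)$. Since $\Phi$ is symmetric in its two arguments, we may assume $u_s\le v_s$, so that initially $s_1\le s_2$.

First change $(r_1,r_2)$ from $(ru_r,rv_r)$ to $(ru_rv_r,r)$. This preserves $r_1r_2$ and decreases neither $r_2$ nor any $r_1^l+r_2^l$. Hence it decreases no symmetric polynomial with nonnegative coefficients. The two middle terms of (3.10) add up to
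$$\sum_l\Psi_l\big[s_1(1-s_2)(r_1^l+r_2^l)+(s_2-s_1)r_2^l\big],$$
so $\Phi$ does not decrease.

Now $r_1\le r_2$, which gives $\Phi_1\ge\Phi_2\ge\Phi_*$. Rewrite (3.10) as
$$\Phi=\Phi_*+s_2(\Phi_1-\Phi_*)+s_1(\Phi_2-\Phi_*)+s_1s_2(\Phi_0-\Phi_1-\Phi_2+\Phi_*).$$
Changing $(s_1,s_2)$ from $(su_s,sv_s)$ to $(su_sv_s,s)$ preserves $s_1s_2$, and it raises $s_2$ by at least as much as it lowers $s_1$. Again $\Phi$ does not decrease. ∎

*Proof of Theorem 3.1.* Let $V_0=V\setminus\{1,2\}$. The four *sections* of a function $g$ on subsets of $V$ are the following functions of $C\subseteq V_0$:
$$g_0(C)=g(C),\quad g_1(C)=g(C\cup\{1\}),\quad g_2(C)=g(C\cup\{2\}),\quad g_*(C)=g(C\cup\{1,2\}).$$
If $g$ is CM, then so are its sections and $g_0-g_1-g_2+g_*$.

For the unprimed allocation, let $g^t(A)=\Pr_A(T\le t)=Q^ty_V(A)$ and $f^t=Rg^t$. Then $g^{t+1}=Mf^t$, and $g^t$ and $f^t$ are CM by Proposition 3.4. With $R_0$ denoting recovery on $V_0$, we have
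$$\begin{aligned}f^t_j&=R_0\big[\delta g^t_0+(1-\delta)g^t_j\big]\qquad(j=1,2),\\f^t_*&=R_0\big[\delta^2g^t_0+\delta(1-\delta)(g^t_1+g^t_2)+(1-\delta)^2g^t_*\big].\end{aligned} \tag{3.11}$$

**Step 1: one node of the pair is infected.** For $\xi\in\{0,1\}^2$, put $\zeta_\xi=zu^{\xi_1}v^{\xi_2}$. Apply $M$ to a state in which exactly one node of the pair is infected, and give that node the distancing vector $\zeta_\xi$. Let $M_\xi$ be the resulting kernel on subsets of $V_0$. Let $N_\xi$ be its part on which the other node of the pair is not added. Because $a_1=a_2$, these kernels do not depend on which of the two nodes is the infected one. Let $M_*$ be the kernel on subsets of $V_0$ when both are infected and have their unprimed vectors.

Define $G^0_\xi=0$ and
$$F^t_\xi=R_0\big[\delta g^t_0+(1-\delta)G^t_\xi\big],\qquad G^{t+1}_\xi=N_\xi(F^t_\xi-f^t_*)+M_\xi f^t_*. \tag{3.12}$$
By induction, $G^t_{11}=g^t_1$, $G^t_{00}=g^t_2$, $F^t_{11}=f^t_1$, and $F^t_{00}=f^t_2$.

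Regard $\xi_1$ and $\xi_2$ as the infection indicators of two extra nodes. We claim that
$$(C,\xi)\mapsto G^t_\xi(C)-g^t_*(C)\quad\text{is CM.} \tag{3.13}$$
This function vanishes for $t=0$. Assume (3.13) at time $t$. By (3.11),
$$F^t_\xi-f^t_*=(1-\delta)R_0\big[(G^t_\xi-g^t_*)+\delta(g^t_0-g^t_1-g^t_2+g^t_*)\big]$$
is CM in $(C,\xi)$. Also,
$$G^{t+1}_\xi-g^{t+1}_*=N_\xi(F^t_\xi-f^t_*)+(M_\xi-M_*)f^t_*. \tag{3.14}$$
Every monomial $\zeta_\xi^k$ is CM in $\xi$, by (3.3). For $W\subseteq V_0$, formula (3.6) applied to $W\cup\{2\}$ therefore shows that $N_\xi y_W(C)$ is CM in $(C,\xi)$. Hence the first term of (3.14) is CM. For the second term, (3.6) gives
$$(M_\xi-M_*)y_W(C)=y_W(C)\,E\Big[\big(\zeta_\xi^{k_1}-\zeta_{11}^{k_1}z^{k_2}\big)\prod_{j\in C\setminus W}z_j^{k_j}\Big].$$
The constant coefficient of the CM function $\xi\mapsto\zeta_\xi^{k_1}$ is $\zeta_{11}^{k_1}$, and $z^{k_2}\le1$. The difference in parentheses is thus CM. Since $f^t_*$ is CM, (3.13) follows.

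In particular,
$$\Delta^t:=G^t_{00}+G^t_{11}-G^t_{10}-G^t_{01}\ge0,\qquad g^t_*\le G^t_\xi\le g^t_2. \tag{3.15}$$

**Step 2: a supersolution for the primed chain.** Let $\hat g^t$ have the sections $(g^t_0,G^t_{10},G^t_{01},g^t_*)$, and let $\hat f^t$ have the sections $(f^t_0,F^t_{10},F^t_{01},f^t_*)$. Then
$$\hat f^t-R\hat g^t\quad\text{has the sections}\quad\big(0,\,0,\,0,\ \delta(1-\delta)R_0\Delta^t\big). \tag{3.16}$$
We check that $M'\hat f^t\le\hat g^{t+1}$, where $M'=Q'R^{-1}$.

- If exactly one node of the pair is infected, equality holds by (3.12).
- If neither is infected, the rows of $M$ and $M'$ agree and are invariant under exchanging nodes 1 and 2. The inequality follows from $F^t_{10}+F^t_{01}\le f^t_1+f^t_2$, a consequence of (3.15).
- If both are infected, we need $M'_*f^t_*\le M_*f^t_*$. By (3.11), $f^t_*$ is a nonnegative combination of the functions $R_0y_B$ with $B\subseteq V_0$. Since $M_*R_0y_B(C)=Qy_B(C\cup\{1,2\})$, and likewise for the primed chain, the inequality follows from (3.5) and Lemma 3.6.

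As $M'$ is nonnegative, we obtain $Q'\hat g^t\le\hat g^{t+1}$. Since $\hat g^0=y_V$, induction gives $(Q')^ty_V\le\hat g^t$. On sets containing both or neither node of the pair, $\hat g^t=g^t$. This proves (3.1), and (2.1) gives $\alpha\le\alpha'$.

**Step 3: strict inequality.** Below, $c_1,c_2,c_3$ are positive constants independent of $t$. The constant coefficient of the CM function $F^t_\xi-f^t_*$ is $f^t_1(V_0)-f^t_*(V_0)$. This is the coefficient of $y_2$ in $Rg^t$. The coefficients of $g^t$ on the sets $B\ni2$ add up to $1-g^t(\{2\})$, so it is at least
$$(1-\delta)\delta^{n-1}\big(1-g^t(\{2\})\big)\ge c_1\alpha^t.$$
Moreover, with $(s,r)=\zeta_\xi$,
$$(1-\delta)\,(N_\xi1)(\emptyset)=1-\delta-\beta+\beta(1-\bar m+\bar ms)(1-\bar ma_1+\bar ma_1r).$$
The mixed difference in $\xi$ of each monomial is nonnegative. That of $sr$ equals the product of the entries of $z$ times $(1-u_su_r)(1-v_sv_r)$, which is positive under the additional hypotheses. All other contributions to (3.14) are CM. Hence $\Delta^t(\emptyset)\ge c_2\alpha^t$ for $t\ge1$.

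Since $M'(V,V)=1$, (3.16) now gives
$$\hat g^{t+1}(V)-Q'\hat g^t(V)\ge\delta^{n-1}(1-\delta)c_2\alpha^t.$$
Let $\nu$ be the positive left Perron vector of $Q'$ on nonempty sets, and put $w_t=\sum_{A\ne\emptyset}\nu(A)(1-\hat g^t(A))$. By (2.1) and (3.15), $w_t\asymp\alpha^t$. The last display and Step 2 yield $w_{t+1}\le(\alpha'-c_3)w_t$ for $t\ge1$. Therefore $\alpha\le\alpha'-c_3$. ∎

## 4. Cost-optimal pairings

We now apply the comparison to resource allocation and measure the size of the effect.

### 4.1. Structure of optimal allocations

The budget problem of [12], with the exact decay rate as its objective, is
$$\text{minimize }\alpha\quad\text{subject to}\quad\sum_{i=1}^n\big(f_i(\chi_i)+g_i(\pi_i)\big)\le\bar C,\quad\chi_i\in\mathcal X_i,\quad\pi_i\in\mathcal P_i. \tag{4.1}$$
Here $f_i,g_i$ are cost functions and $\mathcal X_i,\mathcal P_i\subseteq(0,1]$ are the available levels. The costs need not be convex, and the sets may be discrete.

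**Corollary 4.1.** *Suppose that Assumption 2.3 holds and that equally active nodes have the same cost functions and available levels. Then every solution of (4.1) is aligned.*

*Proof.* Rearrangements preserve feasibility, so Corollary 3.2 applies. ∎

For on/off measures, this says that the two sets of nodes adopting the two measures are nested within each activity class.

### 4.2. The price of a wrong pairing

In this subsection, all nodes have the same activity $a$. Put
$$\rho=\frac{\beta ma}\delta,\qquad\lambda_j=\rho(\chi_j+\pi_j),\qquad\eta=\max\{\delta,\ \beta m,\ m/n\},$$
and define
$$\varphi_\lambda(x)=\frac1n\sum_{j=1}^n\log(1+\lambda_jx)-x,\qquad S(\lambda)=\max_{x\ge0}\varphi_\lambda(x).$$
The maximum is attained in $[0,1]$, because $\varphi_\lambda'(x)\le1/x-1$. The quantity $S$ is Clancy's exponent for the model (3.2) [2, Theorem 1]. We show that it also governs the activity-driven chain, uniformly in the allocation.

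**Theorem 4.2.** *Suppose that $a_i=a$ for all $i$. For each $\Lambda>0$ there is a constant $K$, depending only on $\Lambda$, such that, if $2\rho\le\Lambda$ and $\eta\le1/K$, then*
$$\big|\log(\delta\tau)-nS(\lambda)\big|\le K(\eta n+\log n).$$

We use two lemmas. Let $\gamma(\lambda)$ be the exponential rate of decay of the survival probability in the model (3.2).

**Lemma 4.3.** *If $0<\lambda_j\le\Lambda$ for all $j$, then*
$$\frac{e^{nS(\lambda)-1}}{n(1+2\Lambda)}\le\frac1{\gamma(\lambda)}\le n^2(1+\Lambda)e^{nS(\lambda)}.$$

*Proof.* Let $\Pi_A(x)=\prod_{i\notin A}(1+\lambda_ix)$ and
$$h(A)=\int_0^\infty e^{-nx}\,\frac{\Pi_\emptyset(x)-\Pi_A(x)}x\,dx.$$
Applying $\mathcal L$ in the variable $A$ sends $\Pi_A$ to $\lambda(A)\,x\,(\Pi_A-\Pi_A'/n)$. Integration by parts then gives $\mathcal Lh(A)=-\lambda(A)/n$. The quasi-stationary distribution $\nu$ satisfies $\nu(\mathcal Lf)=-\gamma\,\nu(f)$ whenever $f(\emptyset)=0$.

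The function $f(A)=h(A)+|A|/n$ satisfies $\mathcal Lf\le-1/n$ on nonempty sets. Thus $1/\gamma\le n(h(V)+1)$. Since $(\Pi_\emptyset-1)/x\le\Pi_\emptyset'$,
$$h(V)+1\le n\int_0^\infty e^{n\varphi_\lambda}\,dx\le ne^{(n-1)S}\int_0^\infty(1+\Lambda x)e^{-x}\,dx.$$
As $S\ge0$, this proves the upper bound.

Let $I=\int_0^\infty e^{n\varphi_\lambda}(1+\Lambda x)^{-1}dx$. For $j\in A$, we have $h(A)\ge h(\{j\})\ge\lambda_jI$. Hence $h\ge-I\,\mathcal Lh$, and so $1/\gamma\ge I$. Because $\varphi_\lambda'\ge-1$, the integrand of $I$ is at least $e^{nS-1}/(1+2\Lambda)$ on the interval of length $1/n$ to the right of the maximizer. ∎

**Lemma 4.4.** *Suppose that $a_i=a$ for all $i$ and $2\rho\le\Lambda$. There is $K_1=K_1(\Lambda)$ such that, if $\eta$ is sufficiently small in terms of $\Lambda$ and $\theta=1+K_1\eta$, then*
$$\theta^{-1}\gamma(\theta^2\lambda)\le-\delta^{-1}\log\alpha\le\theta\,\gamma(\theta^{-2}\lambda).$$

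Lemma 4.4 is proved in Appendix B.

*Proof of Theorem 4.2.* A given node stays infected for $t$ steps with probability $(1-\delta)^t$, so $\alpha\ge1-\delta$. For small $\eta$, the numbers $-\log\alpha$ and $1-\alpha$ are therefore within a factor two of each other. Also, $|S(c\lambda)-S(\lambda)|\le|\log c|$ for $c>0$. Combine these facts with Lemmas 4.3 and 4.4. ∎

**Corollary 4.5.** *Suppose that $a_i=a$ for all $i$.*

1. *Under the hypotheses of Theorem 4.2, the lifetimes of any two rearrangements of an allocation satisfy*
$$\log(\delta\tau')\le2\log(\delta\tau)+3K(\eta n+\log n).$$
2. *Fix $m$, $a$, $\rho>1$, and $\epsilon\in(0,1)$. There are $c,\omega>0$ and $\beta,\delta$, with $\beta ma/\delta=\rho$ and satisfying Assumption 2.3, for which the following holds for all large even $n$. If half of the $\chi_i$ and half of the $\pi_i$ equal $1$ and the others equal $\omega$, then*
$$\tau_{\rm aligned}\ge e^{cn},\qquad\tau_{\rm opposed}\ge\tau_{\rm aligned}^{\,2-\epsilon}.$$

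*Proof.* For $p,q\ge0$,
$$\log(1+p+q)\le\log(1+p)+\log(1+q)\le2\log\Big(1+\frac{p+q}2\Big).$$
Take $p=\rho\chi_jx$ and $q=\rho\pi_jx$, and sum over $j$. The middle sum is invariant under rearrangement. Hence $\varphi_{\lambda'}(x)\le2\varphi_\lambda(x/2)$ and $S(\lambda')\le2S(\lambda)$. Theorem 4.2 gives the first claim.

For the second claim, let $S_0=\log\rho-1+1/\rho>0$. At $\omega=0$, the opposed allocation has $\lambda_j=\rho$ for all $j$, so $S=S_0$. The aligned allocation has $\lambda_j=2\rho$ on half of the nodes and $\lambda_j=0$ on the rest, so $S=S_0/2$. Both values of $S$ are continuous in $\omega$ and independent of $n$. Choose $\omega$ and $\beta$ small, set $\delta=\beta ma/\rho$, and apply Theorem 4.2. ∎

The two allocations in the second claim have the same mean infectivity, and hence the same epidemic threshold in the large-population limit. If all nodes have the same cost functions, they also have the same cost. The surrogate $\alpha_{\rm u}$ prefers the one with the longer lifetime.

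## 5. The role of Assumption 2.3

The following example shows that inequality (3.1) does not hold for all $\beta$ and $\delta$.

**Example 5.1.** Let $n=4$, $m=3$, $\delta=1$, and $\beta=1-\epsilon$. Give nodes 3 and 4 the parameters $(a,\chi,\pi)=(1,0,1)$, and let $a_1=a_2=1/2$. The pairs $(\chi,\pi)$ of nodes 1 and 2 are $(1,1),(0,0)$ in the aligned allocation and $(1,0),(0,1)$ in the opposed one. Start from $X_0=\{1,2\}$, so that $X_1\subseteq\{3,4\}$.

Extinction in the second step has probability $1/4+O(\epsilon^2)$ if $|X_1|=2$, and $O(\epsilon)$ if $|X_1|=1$. In the aligned allocation, nodes 3 and 4 each escape the first step with probability $\epsilon$. In the opposed allocation, this probability is $\epsilon^2$ if node 1 activates and $\epsilon$ otherwise. Thus
$$\Pr\nolimits_{\rm aligned}(T\le2)=\tfrac14-\tfrac\epsilon2+O(\epsilon^2),\qquad\Pr\nolimits_{\rm opposed}(T\le2)=\tfrac14-\tfrac\epsilon4+O(\epsilon^2).$$
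This violates (3.1) for small $\epsilon$. By continuity, the violation persists for $\delta<1$ and positive $\chi_i,\pi_i$.

**Remark 5.2.** Assumption 2.3 is nearly optimal for Proposition 3.4. Let $a_i=\chi_i=\pi_i=1$ for all $i$. As $n\to\infty$, a lone susceptible node escapes with probability tending to $(1-\beta)^me^{-\beta m}\le e^{-2\beta m}$. By (3.8), nonnegativity of $M$ for all $n$ requires $2\beta m\le\log(1/\delta)$. For $\beta\le1/2$, this differs from Assumption 2.3 by a factor $1+O(\beta+m^{-1/2})$.

**Remark 5.3.** The restriction comes from the synchronous update. Suppose instead that recovery acts at the end of each step on all infected nodes, including the newly infected ones. Then $Q=MR$, where $M$ is the actual infection kernel, and (3.6) follows directly from (3.4). Lemma 3.6 applies to $M_*$ itself. The proof in Section 3.3 then gives Theorem 3.1 for this variant for all $\beta,\delta\in(0,1)$.

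## 6. Conclusion

Under Assumption 2.3, we have found the best and the worst pairings of adaptation factors and acceptance rates among equally active nodes, for the exact activity-driven A-SIS model on any number of nodes. The two measures should go to the same nodes, which reverses the rule suggested by the $2\times2$ surrogate. For a common activity rate and small per-step rates, a wrong pairing can square the lifetime and can do no worse, to leading exponential order. Without Assumption 2.3, the finite-time comparison (3.1) can fail. We do not know whether the comparison of decay rates can fail as well.

## Appendix A. Proof of Lemma 3.5

We use an induction on ratios of alternating sums, in the manner of Shearer [15] and Scott and Sokal [14]. An identity for uniform subsets takes the place of the dependency graph used there.

A *possible arrow* is a pair $(j,i)$ with $i\in U_j$. The probability that the set of arrows equals $g$ is $\mu(g)=\prod_j\mu_j(d_j(g))$, where $d_j(g)$ counts the arrows from $j$ and
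$$\mu_j(d)=\binom{m_j}d\beta^d(1-\beta)^{m_j-d}\Big/\binom{N_j}d.$$
For $0\le d<N_j$,
$$(N_j-d)\,\mu_j(d+1)=\kappa\,(m_j-d)\,\mu_j(d). \tag{A.1}$$
Let $w_i=\delta_i/(1-\delta_i)$. For a set $g$ of possible arrows with heads outside $Z$, define
$$\Xi_Z(g)=\sum_h\mu(g\cup h)\prod_{i\in\mathrm{heads}(h)}(-w_i),$$
where $h$ ranges over the sets of possible arrows with heads in $Z$, and each head is counted once. The expectation in the lemma equals $\prod_{i\in Z}(1-\delta_i)$ times a sum of terms $\Xi_Z(g)$.

Put $\ell=\kappa(1+m^{-1/2})$ and $b=e^{\ell m}$, and let $p_j=\ell m_j/N_j$ when $N_j>0$. For $i\in W$, the hypotheses give $\delta_ib\le e^{-\ell\sqrt m}$, and therefore
$$\prod_{j:\ i\in U_j}(1+p_j)\le b,\qquad0\le\frac{\delta_ib}{1-\delta_ib}\le\frac1{\ell\sqrt m}. \tag{A.2}$$
We prove by induction on $|Z|$ that
$$\Xi_Z(g)\ge0\qquad\text{and}\qquad\Xi_Z(g^+)\le p_j\,\Xi_Z(g) \tag{A.3}$$
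for all $g$, where $g^+$ is any set obtained by adding to $g$ a new possible arrow from $j$ with head outside $Z$.

The first inequality is clear for $Z=\emptyset$. For $i\in Z$, let $g_{I,i}$ be $g$ together with the arrows from the nodes of $I$ to $i$, where $I\subseteq\{j:i\in U_j\}$. The induction hypothesis and (A.2) give
$$\begin{aligned}\Xi_Z(g)&=\Xi_{Z\setminus\{i\}}(g)-w_i\sum_{I\ne\emptyset}\Xi_{Z\setminus\{i\}}(g_{I,i})\\&\ge\big(1-w_i(b-1)\big)\,\Xi_{Z\setminus\{i\}}(g)=\frac{1-\delta_ib}{1-\delta_i}\,\Xi_{Z\setminus\{i\}}(g)\ge0.\end{aligned} \tag{A.4}$$

For the second inequality, let $d=d_j(g)$. By (A.1), for each $h$,
$$(N_j-d-d_j(h))\,\mu(g^+\cup h)=\kappa\,(m_j-d-d_j(h))\,\mu(g\cup h).$$
Summing with the signed weights yields
$$(N_j-d)\,\Xi_Z(g^+)+\Gamma(g^+)=\kappa(m_j-d)\,\Xi_Z(g)+\kappa\,\Gamma(g), \tag{A.5}$$
where
$$\Gamma(g)=\sum_{i\in Z\cap U_j}w_i\sum_{I\ni j}\Xi_{Z\setminus\{i\}}(g_{I,i}).$$
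This sum is empty when $Z=\emptyset$. By the induction hypothesis, $\Gamma(g^+)\ge0$. The induction hypothesis, (A.2), and (A.4) also give
$$\Gamma(g)\le\sum_{i\in Z\cap U_j}w_i\,p_j\,b\;\Xi_{Z\setminus\{i\}}(g)\le(N_j-d)\,\frac{p_j}{\ell\sqrt m}\,\Xi_Z(g),$$
because $|Z\cap U_j|\le N_j-d$. Finally, $(m_j-d)/(N_j-d)\le m_j/N_j$. Dividing (A.5) by $N_j-d$, we obtain
$$\Xi_Z(g^+)\le\kappa\,\frac{m_j}{N_j}\big(1+m^{-1/2}\big)\,\Xi_Z(g)=p_j\,\Xi_Z(g).$$
This completes the induction. ∎

## Appendix B. Proof of Lemma 4.4

Implicit constants depend only on $\Lambda$. We repeatedly use the inequality
$$Ee^{-Y}\le e^{-(1-y)EY}\qquad\text{if }0\le Y\le y. \tag{B.1}$$
For $A,B\subseteq V$, put $H=\delta\,\lambda(A)\,|B\setminus A|/n$.

**One step of the A-SIS model.** We claim that
$$Qy_B(A)=\delta^{|A\cap B|}\,e^{-(1+O(\eta))H}. \tag{B.2}$$
By (3.5), we may assume $A\cap B=\emptyset$. The left side is then $E(1-\beta)^Y$, where $Y$ counts the edges between $A$ and $B$. We have $\beta EY\le\delta\lambda(A)|B|/(n-1)$, so Jensen's inequality gives the lower bound.

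For the upper bound, condition on the indicators $I_{ji}$ that $j\in A$ proposes to $i\in B$. The numbers of further edges at the nodes $i\in B$ are independent and at most $m$. Their means are at least $\bar ma\sum_{j\in A}\pi_j-\bar m\sum_{j\in A}I_{ji}$. By (B.1), the conditional expectation of $(1-\beta)^Y$ is at most
$$\exp\Big(-(1-\eta)\beta\bar ma|B|\sum_{j\in A}\pi_j-\beta(1-\bar m)\sum_{j\in A}\sum_{i\in B}I_{ji}\Big).$$
The sums $\sum_{i\in B}I_{ji}$ are independent, are at most $m$, and have means $\bar ma\chi_j|B|$. A second application of (B.1) proves (B.2).

**The continuous-time model.** For $b,d\in[1/2,2]$, multiply the infection rates in (3.2) by $b$ and the recovery rates by $d$. Call the resulting chain $\tilde X$, and let $P_{b,d}$ be its transition matrix over time $\delta$. Use the graphical construction [4], with Poisson arrows from $j$ to $i$ at rate $b\lambda_j/n$ and recovery marks at rate $d$. Following paths backward from $B$ shows that $P_{b,d}y_B$ is CM. We claim that
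$$P_{b,d}\,y_B(A)=\big((1+O(\eta))\,d\delta\big)^{|A\cap B|}\,e^{-(1+O(\eta))\,bH}. \tag{B.3}$$

The events $\{i\notin\tilde X_\delta\}$ are positively correlated, by Harris's theorem for attractive spin systems started from a deterministic state [3], [8, Chapter II]. For $i\in A$, this event has probability at least $(1-e^{-d\delta})e^{-b\Lambda\delta}$. For $i\notin A$, its complement has probability at most $b\delta e^{b\Lambda\delta}\lambda(A)/n$, because $E\lambda(\tilde X_t)\le e^{b\Lambda t}\lambda(A)$. Multiplying over $i\in B$ gives the lower bound in (B.3).

For the upper bound, let $U$ be the set of nodes with no recovery mark in $[0,\delta]$. The event $\tilde X_\delta\cap B=\emptyset$ requires a mark at every node of $A\cap B$. It also requires that there be no arrow from $(A\setminus B)\cap U$ to $(B\setminus A)\cap U$. Its probability is therefore at most
$$(d\delta)^{|A\cap B|}\,E\exp\Big(-\frac{b\delta}n\,\lambda\big((A\setminus B)\cap U\big)\,\big|(B\setminus A)\cap U\big|\Big).$$
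Apply (B.1) to each node of $B\setminus A$ and then to each node of $A\setminus B$. This bounds the expectation by
$$\exp\big(-(1-O(\eta))\,b\delta\,\lambda(A\setminus B)\,|B\setminus A|/n\big).$$
Replacing $\lambda(A\setminus B)$ by $\lambda(A)$ costs at most a factor $e^{b\delta\Lambda|A\cap B|}$. This proves (B.3).

**Comparison.** By (B.2) and (B.3), a suitable $\theta=1+K_1\eta$ satisfies
$$P_{\theta,1/\theta}\,f\le Qf\le P_{1/\theta,\theta}\,f$$
for every $f=y_B$, and hence for every CM function $f$. The outer matrices preserve CM functions, and $Q$ is nonnegative. Induction gives
$$P_{\theta,1/\theta}^t\,y_V\le Q^ty_V\le P_{1/\theta,\theta}^t\,y_V.$$
The survival probability under $P_{b,d}^t$ decays like $\exp(-t\delta d\,\gamma(b\lambda/d))$. Comparing the rates proves the lemma. ∎
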